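# Fuzzy Inner Calmness and Convexity: Two Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued mapping $M\colon\mathbb R^m\rightrightarrows\mathbb R^n$ with closed convex graph can lose fuzzy inner calmness* only on the boundary of its domain. We determine how large a part of the boundary can be affected. For $n\le3$, the property holds at almost every boundary point, and we obtain the optimal bound on the Hausdorff dimension of the exceptions. For $n\ge4$, it can fail at every boundary point, even if the graph is compact and the domain is a disc. Thus, the closure in the convex image rule for tangents can always be dropped almost everywhere precisely when at most three variables are eliminated. For the sum of two convex sets, the same is true precisely in spaces of dimension at most five. We derive consequences for marginal functions and for constraint nondegeneracy under perturbations of the right-hand side.

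## 1 Introduction

Convex sets in optimization are often given indirectly, as projections or sums of simpler sets. Their normal cones are then easy to compute. The formulas for tangent cones are less complete. For convex sets $C,D_1,D_2$ and a linear mapping $P$, they read

$$
T_{P(C)}(Pz)=\operatorname{cl}P\bigl(T_C(z)\bigr),\qquad 
T_{D_1+D_2}(y_1+y_2)=\operatorname{cl}\bigl(T_{D_1}(y_1)+T_{D_2}(y_2)\bigr),\tag{1.1}
$$

see [20, Theorem 6.43, Exercise 6.44]. At a smooth boundary point, the closure may be needed for all directions of the tangent hyperplane. These directions then have no counterpart in the original data.

Benko [4] introduced *inner calmness\** and its *fuzzy* version in order to obtain such counterparts. Benko and Mehlitz [5] placed these notions in one of two basic patterns of variational calculus, namely the passage from the graph of a mapping $M\colon\mathbb R^m\rightrightarrows\mathbb R^n$ to its domain. By [5, Theorem 4.1], fuzzy inner calmness* is exactly what is needed for

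$$
T_{\operatorname{dom}M}(y)=\bigcup_{x\in M(y)}\operatorname{dom}DM(y,x).\tag{1.2}
$$

Polyhedral mappings have this property throughout their domain [4, Theorem 3.4]. Mappings with convex graph have it in the interior of the domain, but they can behave badly on the boundary, see [4, Example 3.3]. The boundary is where tangent cones are of interest, so we ask:

*Does convexity alone yield fuzzy inner calmness\* at almost every boundary point of the domain?*

We are not aware of earlier work on this question. The closest results concern closedness of linear images. Pataki [15] gives criteria for a single cone and a single linear mapping. Borwein and Moors [6] and Dinh and Pham [7] fix a closed convex cone or set and show that its image under a *generic* linear mapping is closed. In our question, the linear mapping is prescribed, and the cone runs through the uncountably many tangent cones of one set.

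The answer depends on $n$. Suppose that $m\ge2$, the graph is closed and convex, and the domain has interior points. We show that the set where (1.2) fails has the following size, where $\mathcal H^s$ denotes Hausdorff measure.

| $n$ | exceptional set |
|---|---|
| $1$ | has $\sigma$-finite $\mathcal H^{m-2}$-measure |
| $2$ | is $\mathcal H^{m-3/2}$-null |
| $3$ | is $\mathcal H^{m-1}$-null |
| $\ge4$ | can be the whole boundary |

None of the exponents can be lowered. For $n\le3$, we prove more than (1.2): outside a set of the stated size, *every* $x\in M(y)$ works on its own, and at boundary points the tangents can be lifted *linearly*. For sums of two sets, the break occurs between $\mathbb R^5$ and $\mathbb R^6$.

The reason is that exceptional points are critical values of mappings whose components are differences of convex functions (d.c. mappings). We build on Zajíček's idea [23] of covering singularities of convex functions by d.c. surfaces, see also [1], and on the Morse–Sard theorem of Landis, Pavlica, and Zajíček [18]. The counterexamples adapt Whitney's phenomenon [22]. A comparable threshold is known for critical values of distance functions [10, 11]. Kiselman [12] studied a different loss of regularity under projection, namely the smoothness of shadows of convex bodies.

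Section 2 collects the required background. The upper estimates are proved in Section 3 and shown to be sharp in Section 4. Section 5 translates them into calculus rules, Section 6 applies them to constraint nondegeneracy, and Section 7 contains final comments.

## 2 Preliminaries

### 2.1 Tangents and Normals to Convex Sets

All norms are Euclidean. We write $B(u,r)$ for a closed ball and $\mathbb S^k$ for the unit sphere in $\mathbb R^{k+1}$. For a convex set $C$ and $z\in C$, set

$$
T_C(z):=\operatorname{cl}\bigl(\mathbb R_+(C-z)\bigr),\quad N_C(z):=T_C(z)^\circ,\quad L_C(z):=T_C(z)\cap(-T_C(z))=N_C(z)^\perp .
$$

If $C$ has interior points, its normal cones contain no lines. In this case, a boundary point $z\in C$ is called *smooth* if $N_C(z)=\mathbb R_+\nu$ for a unit vector $\nu$. At all other boundary points, $L_C(z)$ has codimension at least two.

Unless stated otherwise, $m\ge2$, and $M\colon\mathbb R^m\rightrightarrows\mathbb R^n$ satisfies

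$$
\operatorname{gph}M\text{ is closed and convex},\qquad \operatorname{int}\operatorname{dom}M\ne\varnothing.\tag{C}
$$

The domain need not be closed. If it has no interior points, one can work in its affine hull.

The graphical derivative is given by $DM(y,x)(v):=\{u\mid (v,u)\in T_{\operatorname{gph}M}(y,x)\}$. We put $\pi(y,x):=y$ and $L(z):=L_{\operatorname{gph}M}(z)$. For $z=(y,x)\in\operatorname{gph}M$, the definitions yield

$$
\operatorname{dom}DM(z)=\pi\bigl(T_{\operatorname{gph}M}(z)\bigr),\qquad 
N_{\operatorname{dom}M}(y)=\{y^*\mid (y^*,0)\in N_{\operatorname{gph}M}(z)\}.\tag{2.1}
$$

### 2.2 Notions of Inner Calmness

The following notions come from [4, 5]. We always understand them with respect to $\operatorname{dom}M$.

**Definition 2.1.** Fix $\bar y\in\operatorname{dom}M$.

(i) $M$ is *inner calm\** at $\bar y$ if there is $\kappa>0$ such that each sequence $y_k\to\bar y$ in $\operatorname{dom}M$ admits $\bar x$ and, along a subsequence, $x_k\in M(y_k)$ with $\|x_k-\bar x\|\le\kappa\|y_k-\bar y\|$.

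(ii) $M$ is *inner calm\* in the fuzzy sense* at $\bar y$ if each unit vector $v\in T_{\operatorname{dom}M}(\bar y)$ admits $\bar x\in M(\bar y)$, $t_k\downarrow0$, $v_k\to v$, and $x_k\in M(\bar y+t_kv_k)$ such that $(x_k-\bar x)/t_k$ is bounded.

(iii) $M$ is *inner calm in the fuzzy sense* at $(\bar y,\bar x)$ if (ii) holds with this $\bar x$ for all $v$.

By passing to a convergent subsequence of $(x_k-\bar x)/t_k$, one sees that (ii) is equivalent to (1.2) at $\bar y$, as in [5, Theorem 4.1]. Likewise, (iii) is equivalent to $T_{\operatorname{dom}M}(\bar y)=\operatorname{dom}DM(\bar y,\bar x)$.

Let $E^*(M)$ be the set of points of $\operatorname{dom}M$ where (ii) fails. Let $E(M)$ be the set of points $y$ where (iii) fails for at least one $x\in M(y)$. Since $\operatorname{dom}DM(y,x)\supset\mathbb R_+(\operatorname{dom}M-y)$, we have

$$
E^*(M)\subset E(M)\subset\operatorname{bd}\operatorname{dom}M .
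$$

Our upper estimates concern the larger set $E(M)$, and our examples concern the smaller set $E^*(M)$.

### 2.3 Tools from Geometric Measure Theory

We use four known results.

- **(F1)** Let $\varphi$ be a difference of two finite convex functions on an open convex subset of $\mathbb R^2$. Then the values of $\varphi$ at points where it is differentiable with zero gradient form a Lebesgue null set. This goes back to Landis, and a complete proof is given in [18].
- **(F2)** If $G\colon\mathbb R^p\to\mathbb R^m$ is of class $C^2$ and $0\le r<p$, then $G(\{\operatorname{rank}\nabla G\le r\})$ is $\mathcal H^{r+(p-r)/2}$-null [9, Theorem 3.4.3].
- **(F3)** A Lipschitz convex function on a ball coincides with a $C^2$ function outside a set of arbitrarily small Lebesgue measure [1].
- **(F4)** There are $e\colon\mathbb R\to\mathbb R^3$ and $c\ge1$ with $c^{-1}|t-t'|^{2/5}\le\|e(t)-e(t')\|\le c|t-t'|^{2/5}$ for all $t,t'$. Assouad [3, Proposition 4.4] proves this on an interval, and rescaling together with the Arzelà–Ascoli theorem extends it to the line. See also [21].

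To state the estimates uniformly, call $Y\subset\mathbb R^m$ *$k$-small* if

- $k\le0$ and $Y$ has $\sigma$-finite $\mathcal H^{m-2}$-measure, or
- $k\in\{1,2\}$ and $\mathcal H^{m-2+k/2}(Y)=0$.

This property is preserved by countable unions and becomes weaker as $k$ grows.

## 3 On the Size of the Exceptional Set

Our main result is the following.

**Theorem 3.1.** *Let $M$ satisfy* (C) *with $n\in\{1,2,3\}$. There is an $(n-1)$-small set $Y$ with the following property. For each $y\in(\operatorname{dom}M\cap\operatorname{bd}\operatorname{dom}M)\setminus Y$ and each $x\in M(y)$, some linear mapping $\Lambda\colon\mathbb R^m\to\mathbb R^n$ satisfies*

$$
\Lambda v\in DM(y,x)(v)\qquad\forall v\in T_{\operatorname{dom}M}(y).\tag{3.1}
$$

*In particular, $E(M)$ is $(n-1)$-small, and $\mathcal H^{m-1}(E(M))=0$.*

We prepare the proof with three lemmas. The first shows that failure of (3.1) forces a drop of rank.

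**Lemma 3.2.** *Let $M$ satisfy* (C), *and let $z=(y,x)\in\operatorname{gph}M$, where $y$ is a smooth boundary point of $\operatorname{dom}M$ with normal $\nu$. Then $\pi L(z)\subset\nu^\perp$. If no linear mapping satisfies* (3.1), *then*

$$
\dim\pi L(z)\le m-2,\qquad \dim L(z)\le\dim\pi L(z)+n-1 .\tag{3.2}
$$

*Proof.* The inclusion follows from $(\nu,0)\in N_{\operatorname{gph}M}(z)$.

Suppose that $\pi L(z)=\nu^\perp$. Then there is a linear mapping $\Lambda$ on $\nu^\perp$ whose graph lies in $L(z)$. Pick $(y_0,x_0)\in\operatorname{gph}M$ with $y_0\in\operatorname{int}\operatorname{dom}M$. Since $\langle\nu,y_0-y\rangle<0$, we can extend $\Lambda$ linearly by $\Lambda(y_0-y):=x_0-x$. We have $T_{\operatorname{dom}M}(y)=\nu^\perp+\mathbb R_+(y_0-y)$, and $T_{\operatorname{gph}M}(z)$ is a convex cone, so (3.1) holds. This proves the first inequality.

If the second inequality fails, then $\{0\}\times\mathbb R^n\subset L(z)$, that is, $N_{\operatorname{gph}M}(z)\subset\mathbb R^m\times\{0\}$. By (2.1), this cone equals $\mathbb R_+(\nu,0)$. Hence $\pi L(z)=\nu^\perp$, which has just been excluded. ∎

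The second lemma is a version of the d.c. covering from [23]. We include a proof because we need the derivative of the covering surface at every point under consideration. For an index set $I$, let $P_I$ denote the coordinate projection onto $\mathbb R^I$.

**Lemma 3.3.** *Let $C\subset\mathbb R^N$ be closed and convex, let $I\subsetneq\{1,\dots,N\}$, and put $O:=\operatorname{int}P_I(C)$. There is a countable family of mappings $\Phi=\Phi_1-\Phi_2\colon O\to\mathbb R^N$, where $\Phi_1,\Phi_2$ have convex components, with the following property.*

*If $z\in C$ and $P_I$ maps $L_C(z)$ bijectively onto $\mathbb R^I$, then $u:=P_Iz$ lies in $O$, and for some member of the family, $\Phi_1$ and $\Phi_2$ are differentiable at $u$ and*

$$
\Phi(u)=z,\qquad \nabla\Phi(u)=\bigl(P_I|_{L_C(z)}\bigr)^{-1}.
$$

*Proof.* Let $J$ be the complement of $I$, and write points as $(u,w)\in\mathbb R^I\times\mathbb R^J$. For $q\in\mathbb R^J$, the function

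$$
g_q(u'):=\sup\{\langle q,w'\rangle\mid (u',w')\in C\}
$$

is concave on $O$ and nowhere $-\infty$ there. Consider each basis $(q_j)_{j\in J}$ of $\mathbb R^J$ consisting of rational vectors for which all $g_{q_j}$ are finite on $O$. For such a basis, define $\Phi(u'):=(u',w(u'))$ by the equations

$$
\langle q_j,w(u')\rangle=g_{q_j}(u'),\qquad j\in J.
$$

The components of $w(\cdot)$ are linear combinations of the $g_{q_j}$. Sorting the terms by sign gives $\Phi_1$ and $\Phi_2$.

Now let $z=(u,w)$ be as in the statement. Then $L_C(z)$ is the graph of a linear mapping $H\colon\mathbb R^I\to\mathbb R^J$, so

$$
\operatorname{span}N_C(z)=\{(-H^\top q,q)\mid q\in\mathbb R^J\}.\tag{3.3}
$$

A normal $u^*$ to $P_I(C)$ at $u$ satisfies $(u^*,0)\in N_C(z)$, and thus vanishes. Therefore $u\in O$.

By (3.3), the convex cone $Q:=\{q\mid(-H^\top q,q)\in N_C(z)\}$ spans $\mathbb R^J$. So it has interior points and contains a rational basis. For $q\in Q$, we have

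$$
g_q(u')\le\langle q,w\rangle+\langle H^\top q,u'-u\rangle\qquad\forall u'\in O,
$$

with equality at $u'=u$. In particular, $g_q$ is finite on $O$.

Any supergradient $a$ of $g_q$ at $u$ satisfies $(-a,q)\in N_C(z)$, and (3.3) forces $a=H^\top q$. Hence $g_q$ is differentiable at $u$ with this gradient. For a rational basis contained in $Q$, we conclude that $w(u)=w$ and $\nabla w(u)=H$. ∎

We call these mappings *charts* of $C$. They are locally Lipschitz continuous. Every boundary point $z$ admits a suitable set $I$, and $|I|=\dim L_C(z)$. If $I=\varnothing$, the charts are single points. Thus, for $0\le p<N$, we recover the estimate of Anderson and Klee [2]:

$$
\{z\in C\mid\dim L_C(z)\le p\}\ \text{ has $\sigma$-finite $\mathcal H^p$-measure.}\tag{3.4}
$$

The third lemma is of Morse–Sard type. Its case $p=1$ is contained in [17].

**Lemma 3.4.** *Let $O\subset\mathbb R^p$ be open and convex, $p\ge1$, and let $G=G_1-G_2\colon O\to\mathbb R^m$, where $G_1,G_2$ have convex components. Let $A$ be the set of points where $G_1$ and $G_2$ are differentiable and $\operatorname{rank}\nabla G\le p-1$. Then $\mathcal H^{p-1/2}(G(A))=0$.*

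*Proof.* Put $s:=p-1/2$. By a countable covering, we may replace $O$ by an open ball whose closure lies in the original domain. Then the components of $G_1,G_2$ are Lipschitz continuous, and their distributional Laplacians are finite nonnegative measures. Let $\mu$ be the sum of these measures and Lebesgue measure on $O$. Below, $c$ denotes constants depending only on $p,m$, and the Lipschitz constants.

By (F3), almost all of $O$ is covered by countably many sets on which $G$ agrees with a $C^2$ mapping. The derivatives agree almost everywhere on each of these sets. In view of (F2), it remains to prove $\mathcal H^s(G(A_0))=0$ for Lebesgue null sets $A_0\subset A$.

We first estimate the image of one ball. Let $u\in A$ and $B(u,2r)\subset O$. For a component $g$ of $G_1$ or $G_2$, put

$$
R(w):=g(w)-g(u)-\langle\nabla g(u),w-u\rangle .
$$

This function is convex and nonnegative, and $R(u)=0$. Hence $\langle\nabla R(w),w-u\rangle\ge R(w)$ almost everywhere. Testing its Laplacian with the Lipschitz function $\max\{4r^2-\|w-u\|^2,0\}$ gives

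$$
4r^2\mu(B(u,2r))\ \ge\ 2\int_{B(u,2r)}\langle\nabla R(w),w-u\rangle\,dw\ \ge\ 2\int_{B(u,2r)}R(w)\,dw .
$$

For $w\in B(u,r)$, the value $R(w)$ is at most the mean of $R$ over $B(w,r)\subset B(u,2r)$. Thus $R(w)\le cr^{2-p}\mu(B(u,2r))$. Together with Lipschitz continuity, this yields

$$
\sup_{w\in B(u,r)}\|G(w)-G(u)-\nabla G(u)(w-u)\|\le crb,\qquad 
b:=\min\{1,r^{1-p}\mu(B(u,2r))\}>0 .
$$

So $G(B(u,r))$ lies within distance $crb$ of a disc of radius $cr$ and dimension at most $p-1$. It can therefore be covered by at most $cb^{1-p}$ sets of diameter at most $crb$. Its Hausdorff content satisfies

$$
\mathcal H^s_\infty\bigl(G(B(u,r))\bigr)\le cr^sb^{1/2}\le c\bigl(r^p\mu(B(u,2r))\bigr)^{1/2}.\tag{3.5}
$$

Given $\varepsilon>0$, choose an open set $W$ of Lebesgue measure less than $\varepsilon$ with $A_0\subset W\subset O$. Set $r(u):=\frac14\operatorname{dist}(u,\mathbb R^p\setminus W)$. The $5r$-covering lemma provides points $u_i\in A_0$ with radii $r_i:=r(u_i)$ such that the balls $B(u_i,r_i/5)$ are disjoint and the balls $B(u_i,r_i)$ cover $A_0$.

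The balls $B(u_i,2r_i)\subset W$ have bounded overlap. Indeed, if one of them contains $w$, then $\delta:=\operatorname{dist}(w,\mathbb R^p\setminus W)$ lies in $[2r_i,6r_i]$. The corresponding disjoint ball then has radius at least $\delta/30$ and lies in $B(w,2\delta)$.

Now (3.5) and the Cauchy–Schwarz inequality give

$$
\mathcal H^s_\infty(G(A_0))\le c\Bigl(\sum_i r_i^p\Bigr)^{1/2}\Bigl(\sum_i\mu(B(u_i,2r_i))\Bigr)^{1/2}\le c\bigl(\varepsilon\mu(O)\bigr)^{1/2}.
$$

Letting $\varepsilon\downarrow0$ finishes the proof, since $\mathcal H^s_\infty$ and $\mathcal H^s$ have the same null sets. ∎

The next estimate holds for arbitrary $n$, which will be important for the sum rule.

**Proposition 3.5.** *Let $M$ satisfy* (C), *and let $k\le2$ be an integer. Let $Z_k$ consist of all $z=(y,x)\in\operatorname{gph}M$ such that $y$ is a smooth boundary point of $\operatorname{dom}M$ and*

$$
\dim L(z)=m-2+k,\qquad \dim\pi L(z)\le m-2,
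$$

*where equality is required in the last relation if $k=2$. Then $\pi(Z_k)$ is $k$-small.*

*Proof.* For $k\le0$, this follows from (3.4). For $k=1$, apply Lemma 3.4 with $p=m-1$ to $G:=\pi\circ\Phi$, where $\Phi$ runs through the charts of $\operatorname{gph}M$ with $|I|=m-1$. At the point representing $z\in Z_1$, the range of $\nabla G$ is $\pi L(z)$, so the rank is at most $p-1$.

Let $k=2$ and $z=(y,x)\in Z_2$, and let $\nu$ be the normal at $y$. Choose $m-2$ of the $y$-coordinates, collected in $y'$, which form a coordinate system on $\pi L(z)$. The other two $y$-coordinates depend linearly on $y'$ on $L(z)$. Since $\dim L(z)=m$, we can therefore add two $x$-coordinates, collected in $x'$, to obtain a coordinate system on $L(z)$.

Lemma 3.3 provides a chart with $z=\Phi(y',x')$. A vector in $L(z)$ with vanishing $y'$-part has vanishing $y$-part. Consequently,

$$
\nabla_{x'}(\pi\circ\Phi)(y',x')=0 .\tag{3.6}
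$$

Let $i,l$ be the indices of the two $y$-coordinates outside $y'$. If $\nu_i=\nu_l=0$, then $\nu\perp\pi L(z)$ would force $\nu=0$. So we may assume $\nu_l\ne0$. Let $\varphi$ be the $i$-th component of $\pi\circ\Phi$, and put

$$
\Gamma:=\{(a,\varphi(a,b))\mid \varphi\text{ is differentiable at }(a,b)\in\mathbb R^{m-2}\times\mathbb R^2,\ \nabla_b\varphi(a,b)=0\}.
$$

This subset of $\mathbb R^{m-1}$ is a continuous image of a Borel set, hence Lebesgue measurable. For fixed $a$, its section is null by (F1). By Fubini's theorem, $\Gamma$ is null. Moreover, $(y',y_i)\in\Gamma$ by (3.6).

Since $\nu_l\neq0$, the coordinates $(y',y_i)$ form a coordinate system on $\nu^\perp$. Applying Lemma 3.3 to $\operatorname{cl}\operatorname{dom}M$, we find a chart $\Psi$ with $y=\Psi(y',y_i)$. Thus $y$ lies in the image of $\Gamma$ under a locally Lipschitz mapping, and this image is $\mathcal H^{m-1}$-null. Only countably many choices of coordinates and charts occur, so the claim follows. ∎

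*Proof of Theorem 3.1.* By (3.4), applied to $\operatorname{cl}\operatorname{dom}M$, the nonsmooth boundary points form a $0$-small set $Y_0$.

Suppose that $y$ is smooth and that no linear mapping satisfies (3.1) at $z=(y,x)$. By (3.2), the number $k:=\dim L(z)-(m-2)$ is at most $n-1\le2$, and $k=2$ is possible only if $\dim\pi L(z)=m-2$. Hence $z\in Z_k$. By Proposition 3.5, the set $Y:=Y_0\cup\bigcup_{k\le n-1}\pi(Z_k)$ has the required properties. ∎

## 4 Sharpness of the Estimates

We first explain how very flat mappings give rise to exceptional points.

**Lemma 4.1.** *Let $K\subset\mathbb S^{n-1}$ be compact, and let $h\colon K\to\mathbb S^1$ be continuous and injective. Assume that, for each $\bar x\in K$,*

$$
\|h(x)-h(\bar x)\|=o(\|x-\bar x\|^2)\quad\text{as }K\ni x\to\bar x.\tag{4.1}
$$

*Define $M\colon\mathbb R^2\rightrightarrows\mathbb R^n$ by*

$$
\operatorname{gph}M:=\operatorname{conv}\Bigl(\{(h(x),x)\mid x\in K\}\cup B(0,\tfrac12)\Bigr).
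$$

*Then, for $\bar x\in K$ and $\bar y:=h(\bar x)$, we have $M(\bar y)=\{\bar x\}$ and*

$$
DM(\bar y,\bar x)(v)=\varnothing\qquad\forall v\in\bar y^\perp\setminus\{0\}.\tag{4.2}
$$

*Every non-isolated point of $h(K)$ belongs to $E^*(M)$.*

*Proof.* On the set generating $\operatorname{gph}M$, the function $(y,x)\mapsto\langle\bar y,y\rangle$ attains its maximum $1$ only at $(\bar y,\bar x)$. This shows $M(\bar y)=\{\bar x\}$.

Fix a unit vector $v\perp\bar y$ and $\delta>0$. By (4.1) and continuity of $h^{-1}$, there is $\varepsilon\in(0,1]$ such that, for $x\in K$ and $y=h(x)$,

$$
\|y-\bar y\|\le2\varepsilon\quad\Longrightarrow\quad\|y-\bar y\|\le\tfrac\delta2\|x-\bar x\|^2 .
$$

We claim that $(\bar y+\varepsilon v,\varepsilon\delta\bar x)\in N_{\operatorname{gph}M}(\bar y,\bar x)$. For $x\in K$ and $y=h(x)$, we have

$$
\langle\bar y+\varepsilon v,y-\bar y\rangle+\varepsilon\delta\langle\bar x,x-\bar x\rangle
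\le-\tfrac12\|y-\bar y\|^2+\varepsilon\|y-\bar y\|-\tfrac{\varepsilon\delta}2\|x-\bar x\|^2\le0 .
$$

Here the middle term is absorbed by the first one if $\|y-\bar y\|\ge2\varepsilon$, and by the last one otherwise. For $(y,x)\in B(0,\frac12)$, the left-hand side is at most $-\frac12+\frac\varepsilon2\le0$. This proves the claim.

Any $u\in DM(\bar y,\bar x)(v)$ must therefore satisfy $1+\delta\langle\bar x,u\rangle\le0$. This cannot hold for all $\delta>0$, and (4.2) follows.

Finally, if $\bar y$ is not isolated in $h(K)\subset\mathbb S^1$, then $T_{\operatorname{dom}M}(\bar y)$ contains a unit vector orthogonal to $\bar y$. ∎

**Theorem 4.2.** *For all $m\ge2$ and $n\ge1$, there is a mapping $M$ satisfying* (C) *such that*

(i) *$\mathcal H^{m-2}(E^*(M))>0$ if $n=1$;*

(ii) *$E^*(M)$ has Hausdorff dimension $m-2+(n-1)/2$ if $n\in\{2,3\}$;*

(iii) *$E^*(M)=\operatorname{bd}\operatorname{dom}M=\mathbb S^1\times\mathbb R^{m-2}$ if $n\ge4$.*

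*For $m=2$ and $n\ge2$, the graph can be chosen compact with the origin in its interior.*

*Proof.* Adding $m-2$ parameters on which $M$ does not depend replaces $E^*(M)$ by $E^*(M)\times\mathbb R^{m-2}$. This raises the Hausdorff dimension by $m-2$, see [13, Theorem 8.10]. We may thus assume $m=2$.

For (i), take

$$
\operatorname{gph}M:=\{(y_1,y_2,x)\mid x\ge0,\ y_1^2\le xy_2,\ x^2\le y_2\}.
$$

Then $M(0)=\{0\}$ and $\operatorname{dom}M=\{y\mid |y_1|^{4/3}\le y_2\}$, so $(1,0)\in T_{\operatorname{dom}M}(0)$. Each tangent $(v_1,v_2,u)$ to the graph at the origin satisfies $v_1^2\le uv_2$. Hence $0\in E^*(M)$.

In the other cases, we use the inverse stereographic projection $s_k\colon\mathbb R^k\to\mathbb S^k$, which satisfies

$$
\|s_k(a)-s_k(a')\|=\frac{2\|a-a'\|}{(1+\|a\|^2)^{1/2}(1+\|a'\|^2)^{1/2}} .\tag{4.3}
$$

For (ii), put $k:=n-1$ and fix a bijection $d\colon\{0,1\}^k\to\{0,\dots,2^k-1\}$. Set $r_i:=2^{-i}(i+1)^{-1}$ and $\ell_i:=4^{-i}(i+1)^{-5}$. For sequences $\sigma=(\sigma_i)_{i\ge1}$ in $\{0,1\}^k$, define

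$$
\xi(\sigma):=\sum_{i\ge1}(r_{i-1}-r_i)\sigma_i\in[0,1]^k,\qquad 
t(\sigma):=\frac14\sum_{i\ge1}d(\sigma_i)\ell_{i-1}\in[0,1].
$$

We have $d\le3$ and $\ell_i<\ell_{i-1}/4$. So the $2^{ki}$ choices of the first $i$ symbols confine $t(\sigma)$ to pairwise disjoint intervals of length $\ell_i$. If $\sigma$ and $\sigma'$ first differ at position $i$, then

$$
\|\xi(\sigma)-\xi(\sigma')\|\ge r_{i-1}-2r_i\ge2^{-i}i^{-2},\qquad 
|t(\sigma)-t(\sigma')|\le\ell_{i-1}\le\tfrac4i\|\xi(\sigma)-\xi(\sigma')\|^2 .
$$

Thus $\xi$ and $t$ are homeomorphisms onto Cantor sets, and

$$
h\bigl(s_k(\xi(\sigma))\bigr):=(\cos t(\sigma),\sin t(\sigma))
$$

defines a mapping as in Lemma 4.1, with $h(K)\subset E^*(M)$.

Give each interval of level $i$ the mass $2^{-ki}$. An interval of length $\rho\in[\ell_{i+1},\ell_i)$ meets at most two of them. Its mass is therefore at most $2\cdot2^{-ki}\le c_s\rho^s$ for each $s<k/2$. By the mass distribution principle, $h(K)$ has Hausdorff dimension at least $k/2$. Theorem 3.1 gives the matching upper bound for $E^*(M)$.

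For (iii), take $e$ from (F4), translated so that $e(0)=0$. Then $1+\|e(t)\|^2$ is comparable to $(1+t^2)^{2/5}$. By (4.3), the mapping $\gamma:=s_3\circ e\circ s_1^{-1}$ satisfies

$$
c^{-1}\|y-y'\|^{2/5}\le\|\gamma(y)-\gamma(y')\|\le c\|y-y'\|^{2/5}\tag{4.4}
$$

for some $c\geq1$. It extends continuously to all of $\mathbb S^1$, and (4.4) persists. Regard $\mathbb S^3$ as a subset of $\mathbb S^{n-1}$, and put $K:=\gamma(\mathbb S^1)$ and $h:=\gamma^{-1}$. Then $\|h(x)-h(x')\|\le(c\|x-x'\|)^{5/2}$, so Lemma 4.1 applies. The domain of the resulting mapping is the closed unit disc, and $E^*(M)=\mathbb S^1$. ∎

The fuzzy relaxation is essential in Theorem 3.1, already for $n=1$.

**Remark 4.3.** Let $w\colon\mathbb S^1\to\mathbb R$ be continuous with unbounded difference quotients at every point, such as Weierstrass's function. Put $\operatorname{gph}M:=\operatorname{conv}\operatorname{gph}w$. Then $M(y)=\{w(y)\}$ on $\mathbb S^1$. For sequences $y_k\to\bar y$ in $\mathbb S^1$, the point $\bar x$ in Definition 2.1(i) must be $w(\bar y)$. Hence $M$ is inner calm* at no boundary point of its domain. By Theorem 3.1, it is inner calm in the fuzzy sense at all but countably many of them.

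## 5 Some Exact Calculus Rules

We now pass to calculus rules, using the associated mappings from [5, Section 5] up to linear changes of coordinates.

### 5.1 Images and Sums of Convex Sets

Every surjective linear mapping becomes $\pi$ in suitable coordinates. Theorems 3.1 and 4.2 therefore give the image rule.

**Corollary 5.1.** *Let $P\colon\mathbb R^{m+n}\to\mathbb R^m$ be linear, and let $C$ be closed and convex with $\operatorname{int}P(C)\ne\varnothing$. If $n\in\{1,2,3\}$, then*

$$
T_{P(C)}(y)=P(T_C(z))\qquad\forall z\in C\cap P^{-1}(y)
$$

*holds for all $y\in P(C)$ outside an $(n-1)$-small set. If $n\ge4$, the equality can fail for every boundary point $y$ and every such $z$.*

The sum rule in $\mathbb R^m$ eliminates $m$ variables, so Corollary 5.1 covers only $m\le3$. The product structure gains two more dimensions.

**Theorem 5.2.** *Let $D_1,D_2\subset\mathbb R^m$ be closed and convex, and let $D:=D_1+D_2$ have interior points. For $y=y_1+y_2$ with $y_i\in D_i$, consider the equality*

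$$
T_D(y)=T_{D_1}(y_1)+T_{D_2}(y_2).\tag{5.1}
$$

(i) *If $m\le5$, the points $y$ where* (5.1) *fails for some decomposition form an $(m-3)$-small subset of $\operatorname{bd}D$. In particular, this set is $\mathcal H^{m-1}$-null.*

(ii) *For $m=3,4,5$, the points where* (5.1) *fails for every decomposition can form a set of Hausdorff dimension $1$, $5/2$, $4$, respectively.*

(iii) *If $m\ge6$,* (5.1) *can fail for every decomposition of every boundary point. With $D_1$ a compact convex body and $D_2$ a cube, it can do so on a nonempty relatively open subset of $\operatorname{bd}D$.*

*Proof.* For (i), put $M(y):=D_1\cap(y-D_2)$. Its domain is $D$, and its graph is the preimage of $D_1\times D_2$ under the isomorphism $(y,x)\mapsto(x,y-x)$. Write $z:=(y,y_1)$, $T_i:=T_{D_i}(y_i)$, and $L_i:=L_{D_i}(y_i)$. Then

$$
\operatorname{dom}DM(z)=T_1+T_2,\qquad \pi L(z)=L_1+L_2,\qquad \dim L(z)=\dim L_1+\dim L_2 .
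$$

By (3.4), it suffices to consider smooth boundary points $y$. If (5.1) fails there, Lemma 3.2 gives $\dim(L_1+L_2)\le m-2$.

The spaces $L_1,L_2$ cannot both have dimension $m-2$. Otherwise, each $T_i$ would be the sum of a subspace and a closed convex planar cone, hence polyhedral. Then $T_1+T_2$ would be closed, and (1.1) would give (5.1). Therefore

$$
\dim L(z)\le2m-5=(m-2)+(m-3).
$$

In the case of equality, one $L_i$ has dimension $m-2$, so $\dim\pi L(z)=m-2$. Thus $z\in Z_k$ for some $k\le m-3$, and Proposition 3.5 proves (i).

Next, let $M\colon\mathbb R^2\rightrightarrows\mathbb R^{m-2}$ be the mapping constructed in Theorem 4.2. Put $D_1:=\operatorname{gph}M$ and $D_2:=\{0\}\times\mathbb R^{m-2}$, so that $D=\operatorname{dom}M\times\mathbb R^{m-2}$. Each decomposition of $(\eta,w)\in D$ has $y_1=(\eta,x)$ with $x\in M(\eta)$, and

$$
T_1+T_2=\operatorname{dom}DM(\eta,x)\times\mathbb R^{m-2}.
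$$

Hence (5.1) fails for all decompositions whenever $\eta\in E^*(M)$. This gives (ii) and the first part of (iii).

For the last claim, keep $D_1$ and take $D_2:=[-4,0]^2\times[-2,2]^{m-2}$. Within the open set $\{(\eta,w)\mid\eta_1,\eta_2>0,\ \|w\|<1\}$, the sum $D$ is described by $\|\eta\|\le1$. Fix a point of this open set with $\|\eta\|=1$, and a unit vector $v\perp\eta$. Then $(v,0)\in T_D(\eta,w)$.

The only decomposition has $y_1=(\eta,\gamma(\eta))$, and $T_2=\mathbb R_-^2\times\mathbb R^{m-2}$. Suppose that $(v,0)=(v',u')+(v'',u'')$ with summands in $T_1$ and $T_2$, respectively. The numbers $\langle\eta,v'\rangle$ and $\langle\eta,v''\rangle$ are nonpositive and add up to zero. Since $\eta$ has positive entries, we get $v''=0$. Thus $(v,u')\in T_1$, contrary to (4.2). ∎

### 5.2 Subderivatives of Convex Marginal Functions

Let $f\colon\mathbb R^n\times\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous, and convex. Put

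$$
\vartheta(y):=\inf_xf(x,y),\qquad S(y):=\{x\mid f(x,y)=\vartheta(y)<\infty\}.
$$

We write $\mathrm df$ for the subderivative, whose epigraph is the tangent cone to $\operatorname{epi}f$. Under fuzzy inner calmness*, [5, Theorem 5.1] computes $\mathrm d\vartheta(y)(v)$ by minimizing $\mathrm df(x,y)(u,v)$ over $x\in S(y)$ and a bounded set of directions $u$. We can now say when a minimizing direction exists almost everywhere without further assumptions.

**Theorem 5.3.**

(i) *Let $n\le3$. For Lebesgue almost every $y\in\operatorname{dom}S$, the function $\vartheta$ is differentiable at $y$, and each $x\in S(y)$ admits a linear mapping $\Lambda$ with*

$$
\langle\nabla\vartheta(y),v\rangle=\mathrm df(x,y)(\Lambda v,v)=\min_u\mathrm df(x,y)(u,v)\qquad\forall v\in\mathbb R^d .
$$

(ii) *There is a Lipschitz continuous convex function $f\colon\mathbb R^4\times\mathbb R\to\mathbb R$ with $\vartheta(y)=\sqrt{1+y^2}$ and single-valued $S$ such that*

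$$
\mathrm df(S(y),y)(u,v)>\vartheta'(y)v\qquad\forall y\in\mathbb R,\ u\in\mathbb R^4,\ v\ne0 .
$$

*Proof.* For (i), let $O$ be the interior of the convex set $\{\vartheta<\infty\}$. The boundary of that set is null, so we may assume that $O$ meets $\operatorname{dom}S$. Then $\vartheta$ is finite and continuous on $O$, and differentiable almost everywhere there.

The mapping $M(y,\alpha):=\{x\mid f(x,y)\le\alpha\}$ satisfies (C) with $m=d+1$, because its domain lies between the strict epigraph and the epigraph of $\vartheta$. The set $Y$ from Theorem 3.1 projects onto a null subset of $\mathbb R^d$.

Take a point of differentiability $y\in O\cap\operatorname{dom}S$ outside this projection. Applying (3.1) to the tangents $(v,\langle\nabla\vartheta(y),v\rangle)$ at $(y,\vartheta(y))$, we obtain a linear mapping $\Lambda$ with $\mathrm df(x,y)(\Lambda v,v)\le\langle\nabla\vartheta(y),v\rangle$. On the other hand, $f\ge\vartheta$ with equality at $(x,y)$, so $\mathrm df(x,y)(u,v)\ge\langle\nabla\vartheta(y),v\rangle$ for all $u$.

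For (ii), let $C\subset\mathbb R^2\times\mathbb R^4$ be the compact graph from Theorem 4.2(iii), let $g$ be its gauge, and put $f(x,y):=g((y,1),x)$. Since $C$ projects onto the unit disc, $\vartheta(y)=\|(y,1)\|$. With $\eta:=(y,1)/\vartheta(y)$, we have $S(y)=\vartheta(y)\gamma(\eta)$.

Suppose that the asserted inequality fails for some $u$ and $v\neq0$. Put

$$
z:=(\eta,\gamma(\eta)),\qquad s:=\vartheta'(y)v=\langle\eta,(v,0)\rangle,\qquad w:=((v,0),u)-sz .
$$

Positive homogeneity of $g$ and $g(z)=1$ give $g'(z;w)=\mathrm df(S(y),y)(u,v)-s\le0$. Hence $w\in T_C(z)$. The $\mathbb R^2$-part of $w$ is orthogonal to $\eta$, and it is nonzero because $v\neq0$ and $\eta_2\ne0$. This contradicts (4.2). ∎

## 6 An Application to Constraint Nondegeneracy

Let $Q\subset\mathbb R^m$ be closed and convex, let $A\in\mathbb R^{m\times n}$, and consider the constraint $Ax+y\in Q$ with parameter $y$. Following Robinson [19], a feasible point $x$ is *nondegenerate* if

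$$
A\mathbb R^n+L_Q(Ax+y)=\mathbb R^m .
$$

In this case, every differentiable objective has at most one Lagrange multiplier at $x$.

For sufficiently smooth nonlinear programs, Sard's theorem gives nondegeneracy of all feasible points for almost all right-hand sides [14]. For general convex cones, genericity results such as [16] vary the linear data as well, and so does the related geometric theorem of Ewald, Larman, and Rogers [8]. Here only the right-hand side moves, and $Q$ has no smoothness.

**Theorem 6.1.** *If $n\le3$, then for Lebesgue almost every $y$, all feasible points are nondegenerate. For $n=4$, there are a matrix $A$ and a compact convex set $Q\subset\mathbb R^5$ such that $Q-A\mathbb R^4$ has interior points and every feasible parameter $y$ admits a degenerate feasible point.*

*Proof.* Let $n\le3$. The feasible parameters form the convex set $F:=Q-A\mathbb R^n$. Since its boundary is null, we may assume $\operatorname{int}F\ne\varnothing$ and consider only $y\in\operatorname{int}F$.

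Put $M(y,t):=\{x\mid Ax+y\in Q\}$ for $t\ge0$, and $M(y,t):=\varnothing$ otherwise. Its domain is $F\times\mathbb R_+$, so $(y,0)$ is a boundary point whose tangent cone contains $\mathbb R^m\times\{0\}$. For almost every $y$ and every feasible $x$, Theorem 3.1 provides a linear mapping $\Lambda$ with $A\Lambda v+v\in T_Q(Ax+y)$ for all $v\in\mathbb R^m$. Replacing $v$ by $-v$ shows $A\Lambda v+v\in L_Q(Ax+y)$, which gives nondegeneracy.

For $n=4$, let $\tilde\gamma(t):=\gamma(\cos t,\sin t)$ with $\gamma$ from (4.4), and set

$$
Q:=\operatorname{conv}\{(t,\tilde\gamma(t))\mid t\in[0,1]\},\qquad Ax:=(0,x).
$$

Then $F=[0,1]\times\mathbb R^4$. By (4.4), there is $c>0$ with $|t-t'|\le c\|\tilde\gamma(t)-\tilde\gamma(t')\|^2$ on $[0,1]$. For $|\omega|\le1/(2c)$, it follows that

$$
\omega(t'-t)+\langle\tilde\gamma(t),\tilde\gamma(t')-\tilde\gamma(t)\rangle=\omega(t'-t)-\tfrac12\|\tilde\gamma(t')-\tilde\gamma(t)\|^2\le0 .
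$$

So all these vectors $(\omega,\tilde\gamma(t))$ are normal to $Q$ at $(t,\tilde\gamma(t))$, and $L_Q(t,\tilde\gamma(t))\subset\{0\}\times\mathbb R^4$. For $y=(t,w)\in F$, the point $x:=\tilde\gamma(t)-w$ is therefore feasible and degenerate. ∎

## 7 Concluding Remarks

For mappings with closed convex graph, fuzzy inner calmness* is automatic at almost every boundary point of the domain exactly when the range space has dimension at most three. The corresponding threshold for sums of two convex sets is five. Below these thresholds, we have found the largest possible Hausdorff dimension of the exceptional set. Inner calmness* itself admits no such result.

The sum rule in [5] allows any number of summands. Our counterexamples in dimension six and above carry over by adding summands $\{0\}$. The dimension count in Theorem 5.2 does not, and we leave open whether the threshold remains five for three or more sets.
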